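\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\TT}{\tilde\tau}
\newcommand{\pl}{\partial}
\newcommand{\lb}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\varepsilon}
\newcommand{\BC}{\mathbb C}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\AR}{\mathcal A}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Closed equations for Pfaff $\tau$-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the polynomial differential equations which involve a single
function and hold for every Pfaff $\tau$-function. If $\pl/\pl t_k$ has
weight $k$, such an equation has degree at least 3, total weight at least 9
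and weighted order at least 6. If it involves only $t_1,t_2,t_3$, its
weighted order is at least 15. Each of these four bounds is attained. All
such equations follow from one trilinear Fay identity, which characterizes
Pfaff $\tau$-functions among formal power series with nonzero constant term.
\end{abstract}

\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

Let $(\TT_{2n})_{n\in\BZ}$ be formal power series in $t=(t_1,t_2,\dots)$
which satisfy, for all $n,m$, the bilinear identity of the Pfaff
lattice\footnote{Here $[x]=(x,x^2/2,x^3/3,\dots)$ and $\Res$ is the
coefficient of $z^{-1}$. We write $\pl_k=\pl/\pl t_k$ and
$\tilde\pl=(\pl_1,\pl_2/2,\dots)$, and $D_k$ is the Hirota symbol of
$\pl_k$. A semi-infinite sequence of Pfaffians is continued by zeros.}
\begin{multline}
\Res\,\TT_{2n}(t-[z^{-1}])\TT_{2m+2}(t'+[z^{-1}])
e^{\sum(t_i-t_i')z^i}z^{2n-2m-2}\\
+\Res\,\TT_{2n+2}(t+[z])\TT_{2m}(t'-[z])
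e^{\sum(t_i'-t_i)z^{-i}}z^{2n-2m}=0.
\label{bil}
\end{multline}
Adler, Shiota and van Moerbeke \cite{ASvM} derived it from the 2-Toda lattice
with skew-symmetric initial data, and solved it by integrals over symmetric
matrices and by Prym theta functions. It is also known as the DKP or coupled
KP hierarchy \cite{JM,HO,KvdL}. With $\tau=\TT_{2n}$ and
$\tau_\pm=\TT_{2n\pm2}$, the first Hirota equation of \cite{ASvM} is
\begin{equation}
\tfrac1{24}(D_1^4+3D_2^2-4D_1D_3)\,\tau\cdot\tau=\tau_+\tau_- .
\label{first}
\end{equation}
Like the other Hirota equations and the Fay identities of \cite{ASvM}, it
ties $\tau$ to other members of the sequence. We ask how simple an equation
can be if it is to contain $\tau$ alone.

By a \emph{Pfaff $\tau$-function} we mean a member $\tau$ of a solution of
(\ref{bil}) with $\tau(0)\ne0$. A \emph{closed equation} is a nonzero
polynomial in $\tau$ and its derivatives, with constant coefficients, which
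vanishes for \emph{every} Pfaff $\tau$-function. Give $\pl_k$ weight $k$. The
\emph{degree} of the equation is its degree as a polynomial, its
\emph{weight} is the largest total weight of a monomial, and its \emph{order}
is the largest weight of a single derivative in it. For comparison, the KP
equation has degree 2, weight 4 and order 4, and involves three times.

The closest earlier work is that of Bonzom, Chapuy and Do\l\k{e}ga
\cite{BCD}, who removed the neighbours in order to count non-oriented maps.
Their Theorem~B.1 is a closed equation of weight 15 and order 7 in
$t_1,\dots,t_5$, and they propose the study of such ``fixed charge''
equations.\footnote{They work with the large BKP hierarchy. Its
$\tau$-functions with indices of one parity form a solution of (\ref{bil}).}
We know of no smaller closed equation in the literature.

We prove that a closed equation has \emph{degree at least $3$, weight at least
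$9$ and order at least $6$}. The first two bounds are attained together
by\footnote{$s_\lb(t)$ is the Schur function and
$\tau_\lb:=s_\lb(\tilde\pl)\tau$. We write $333$ for the partition $(3,3,3)$,
and so on. In Frobenius notation $\lb=(a_1,\dots,a_r|b_1,\dots,b_r)$, and $r$
is the \emph{rank} of $\lb$. In (\ref{nine}), $\hat a=\{2,1,0\}\setminus\{a\}$.}
\begin{equation}
\tau^2\tau_{333}
-\tau\sum_{a,b=0}^2(-1)^{a+b}\tau_{(a|b)}\tau_{(\hat a|\hat b)}
+2\det\bigl(\tau_{(a|b)}\bigr)_{0\le a,b\le2}=0 .
\label{nine}
\end{equation}
The third is attained by
\begin{equation}
W_0W_2-W_1^2=W_0\,\pl_1^2W_0-(\pl_1W_0)^2,
\label{ten}
\end{equation}
where $W_0$ is the left hand side of (\ref{first}) and
\begin{align*}
W_1&=\tfrac1{12}(D_1^3D_2+2D_2D_3-3D_1D_4)\,\tau\cdot\tau,\\
W_2&=-\tfrac1{360}(D_1^6-45D_1^2D_2^2-20D_1^3D_3-80D_3^2+144D_1D_5)\,
\tau\cdot\tau .
\end{align*}

Both equations use five times. With fewer times the bounds rise steeply:
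\begin{center}
\begin{tabular}{l|ccc}
times allowed&least order&least weight&least degree\\\hline
$t_1,\dots,t_r$, $r\ge5$&$6$&$9$&$3$\\
$t_1,\dots,t_4$&$7$&$15$&$\ge4$\\
$t_1,t_2,t_3$&$15$&$\ge23$&$\ge4$\\
$t_1,t_2$&\multicolumn{3}{c}{no closed equation exists}
\end{tabular}
\end{center}
Thus the neighbours can be removed from the Pfaff lattice without leaving the
three times of (\ref{first}), but only by raising the order from 4 to 15. The
equation of order 15 is obtained by counting dimensions and is not written
out. We do not know the exact values of the three entries marked $\ge$.

Equation (\ref{nine}) is the first coefficient of a Fay identity. Put
$$
G_r(x_1,\dots,x_r;y_1,\dots,y_r):=
\det\Bigl(\frac1{x_i-y_j}\Bigr)_{1\le i,j\le r}
\frac{\tau\bigl(t+\sum_1^r([x_i]-[y_i])\bigr)}{\tau(t)} .
$$
We show that a formal power series with $\tau(0)\ne0$ is a Pfaff
$\tau$-function if and only if
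\begin{equation}
G_3(x;y)-\sum_{i,j=1}^3(-1)^{i+j}G_1(x_i;y_j)G_2(\hat x_i;\hat y_j)
+2\det\bigl(G_1(x_i;y_j)\bigr)=0,
\label{fay}
\end{equation}
where $\hat x_i$ is $(x_1,x_2,x_3)$ with $x_i$ left out. Moreover, every
closed equation is a differential consequence of (\ref{fay}). The necessity
of (\ref{fay}) is a short step from Wick's theorem; the work lies in the
converse. Takasaki \cite{T} has studied the hierarchy through differential
Fay identities which do involve the neighbours.

Our starting point, Lemma~\ref{normal}, is not new. It is Cartan's
description of pure spinors, projected to a fixed charge, and the Bessel
series in it is familiar to physicists from the number-projected BCS state
\cite{DPE,DHZDS}. Taking its logarithm is the coupled cluster device of
many-body theory. The degree bound rests on the absence of quadratic relations
among Pfaffians of one size, which is classical representation theory (see
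\cite{AD}); we include a proof. For the related problem of relations among
minors of one size, see \cite{BCV}. The facts on Schur functions used below
are in \cite[Chapter I]{M}.

\section{Grassmann coordinates for a single $\tau$-function}

We use the boson--fermion correspondence \cite{JM,KvdL} in the following
form. A sequence $(\TT_{2n})$ is a vector $\Phi$ of even charge in the
completed semi-infinite wedge space on a basis $(v_i)_{i\in\BZ}$, with vacuum
$v_{-1}\wedge v_{-2}\wedge\cdots$. Translating the times by $t$ is the action
of $\exp\sum t_k\Lambda^k$, where $\Lambda v_i=v_{i-1}$. If $\psi_i$ is
wedging with $v_i$ and $\psi_i^*$ is the corresponding contraction, then
(\ref{bil}) is equivalent to
$\sum_i(\psi_i\Phi\otimes\psi_i^*\Phi+\psi_i^*\Phi\otimes\psi_i\Phi)=0$.

The operators $\xi_a=\psi_a$ and $\eta_b=(-1)^b\psi^*_{-b-1}$, for $a,b\ge0$,
anticommute. Applying them to the vacuum identifies the wedge space with the
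completed Grassmann algebra which they generate. In charge zero, $s_\lb(t)$
corresponds to
$$
\omega_\lb:=\xi_{a_1}\eta_{b_1}\cdots\xi_{a_r}\eta_{b_r},\qquad
\lb=(a_1,\dots,a_r|b_1,\dots,b_r).
$$
With $\theta$ running over all $\xi_a$ and $\eta_b$, the identity becomes
\begin{equation}
\sum_\theta\bigl(\theta\Phi\otimes\pl_\theta\Phi
+\pl_\theta\Phi\otimes\theta\Phi\bigr)=0 .
\label{spinor}
\end{equation}
Since (\ref{bil}) is invariant under a shift of the index, we may take
$\tau=\TT_0$. For any series with $\tau(0)\neq0$ define
\begin{equation}
\Psi:=\sum_\lb\frac{\tau_\lb}{\tau}\,\omega_\lb,\qquad
K:=\log\Psi=\sum_{\lb\ne\emptyset}\ka_\lb\,\omega_\lb=K_1+K_2+\cdots,
\label{cum}
\end{equation}
where $K_r$ collects the partitions of rank $r$.

\begin{lemma}\label{normal}
A series $\tau$ with $\tau(0)\ne0$ is a Pfaff $\tau$-function if and only if
$$
\Psi(0)=e^A\sum_{k\ge0}\frac{(BC)^k}{(k!)^2}
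$$
for some possibly infinite linear combinations $A$ of the $\xi_a\eta_b$, $B$
of the $\xi_a\xi_{a'}$ and $C$ of the $\eta_b\eta_{b'}$.
\end{lemma}

\begin{proof}
Let $\Phi$ be even, with constant term 1 and quadratic part $q$. The
coefficient of $\theta$ in the first tensor factor of (\ref{spinor}) is
$\pl_\theta\Phi-(\pl_\theta q)\Phi$. So (\ref{spinor}) forces $\Phi=e^q$.
Conversely $e^q$ satisfies (\ref{spinor}), because
$\sum(\theta\otimes\pl_\theta q+\pl_\theta q\otimes\theta)=0$ by
skew-symmetry. Write $q=A+B+C$ and take the part of charge zero.
\end{proof}

Truncating $A,B,C$ shows that every finite jet of a Pfaff $\tau$-function
comes from a polynomial solution of (\ref{bil}). Polynomial solutions can be
translated in $t$. Hence \emph{a differential polynomial which vanishes at
$t=0$ for all Pfaff $\tau$-functions vanishes identically for all of them}.

The class of Pfaff $\tau$-functions is preserved by $\tau\mapsto c\tau$, by
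$t_k\mapsto c^kt_k$ and, as (\ref{bil}) shows, by multiplication with
$e^{\sum c_kt_k}$. The first two symmetries allow us to consider only closed
equations which are homogeneous in degree and in weight.

Let $F=\log\tau$, let $\AR$ be the polynomial ring in the derivatives of $F$
of positive order, and let $\mm$ be the ideal generated by these derivatives.
Let $I\subset\AR$ be the ideal of elements which vanish for all Pfaff
$\tau$-functions. Up to a power of $\tau$, homogeneous closed equations are
the same as nonzero elements of $I$ which are homogeneous in weight. This
identification respects weight, order and the times involved.

Define $c_j$ by $\log\sum x^k/(k!)^2=\sum c_jx^j$. For $\lb$ of rank $r\ge3$,
let $g_\lb$ be the coefficient of $\omega_\lb$ in $K_r$ if $r$ is odd, and in
$K_r-c_{r/2}K_2^{r/2}$ if $r$ is even. Let $M$ be the matrix
$(\ka_{(a_1,a_2|b_1,b_2)})$, with rows $(a_1,a_2)$ and columns $(b_1,b_2)$.

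\begin{theorem}\label{ideal}
The $\ka_\lb$ of rank $1$ and $2$ and the $g_\lb$ are free generators of
$\AR$. Those with $|\lb|\le w$ generate the subring of elements of order at
most $w$. The ideal $I$ is prime, and is generated by the $g_\lb$ and the
$2\times2$ minors of $M$. A series with $\tau(0)\ne0$ is a Pfaff
$\tau$-function if and only if these generators of $I$ vanish at $t=0$.
\end{theorem}

\begin{proof}
Both $\ka_\lb$ and $g_\lb$ are homogeneous of weight $|\lb|$ and congruent to
$s_\lb(\tilde\pl)F$ modulo $\mm^2$. The first two statements follow by
induction on the weight. Taking logarithms in Lemma~\ref{normal}, we see that
$\tau$ is a Pfaff $\tau$-function exactly when $K_2(0)$ has the form $BC$ and
all $g_\lb(0)$ vanish. The first condition says that $M(0)$ has rank at most
one. Finally, the $2\times2$ minors of a generic matrix generate a prime
ideal.
\end{proof}

Let $T$ be the cone of series $f=\sum f_\lb s_\lb(t)$, summed over ranks 1 and
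2, in which the hook coefficients are arbitrary and the matrix
$(f_{(a_1,a_2|b_1,b_2)})$ has rank at most one. The \emph{lowest form} of a
nonzero element of $\AR$ is its part of least degree in the derivatives
of~$F$.

\begin{corollary}\label{cone}
The lowest form of a nonzero element of $I$ vanishes on $T$, that is, at
$t=0$ for every $F=f\in T$.
\end{corollary}

\begin{proof}
Replacing $A,B$ by $\ep A,\ep B$ in Lemma~\ref{normal} gives Pfaff
$\tau$-functions with $F=\ep f+O(\ep^2)$.
\end{proof}

\section{The smallest closed equations}

We shall use the Hirota form of (\ref{bil}), from
\cite[Theorem 3.1]{ASvM}:
\begin{multline}
\sum_{j-k=2m-2n+1}s_j(-2y)e^{-\sum y_iD_i}s_k(-\tilde D)\,
\TT_{2n}\cdot\TT_{2m+2}\\
+\sum_{k-j=2m-2n-1}s_j(2y)e^{-\sum y_iD_i}s_k(\tilde D)\,
\TT_{2n+2}\cdot\TT_{2m}=0 .
\label{hir}
\end{multline}

\begin{theorem}\label{small}
Every closed equation has degree at least $3$, weight at least $9$ and order
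at least $6$. Equations (\ref{nine}) and (\ref{ten}) are closed and involve
only $t_1,\dots,t_5$. Viewed in $\AR$, the first spans the part of $I$ of
weight $9$, and the second divides every element of $I$ of order at most $6$.
\end{theorem}

\begin{proof}
\emph{Degree.} An equation of lower degree can be multiplied by $\tau$, so it
suffices to exclude degree 2. At $t=0$ such an equation is a quadratic form in
the $\tau_\lb(0)$, with $\lb$ inside an $m\times m$ square for some even $m$.
These are the coordinates on $\bigwedge^mV$, where
$V=\langle v_{-m},\dots,v_{m-1}\rangle$. For $\omega\in\bigwedge^2V$ the
vector $e^\omega\wedge v_{-m-1}\wedge v_{-m-2}\wedge\cdots$ solves
(\ref{bil}), by the proof of Lemma~\ref{normal} with a shifted vacuum. So the
form vanishes at $\omega^{m/2}$ for generic $\omega$, hence for all $\omega$.

The quadrics with this property form a $GL(V)$-module. Take a basis
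$e_1,\dots,e_{2m}$ of $V$, with coordinates $\pi_S$ on $\bigwedge^mV$. By
Pieri's rule the module of all quadrics is multiplicity free, with highest
weight vectors
$$
q_j=\sum\operatorname{sgn}(S,S')\,
\pi_{\{1,\dots,m-j\}\cup S}\;\pi_{\{1,\dots,m-j\}\cup S'},
\qquad j=0,2,\dots,m.
$$
The sum is over ordered splittings of $\{m-j+1,\dots,m+j\}$ into two sets of
size $j$. For $\omega=e_1\wedge e_2+e_3\wedge e_4+\cdots$, the value of $q_j$
at $\omega^{m/2}/(m/2)!$ is $\binom j{j/2}\ne0$. So the module is zero.

\emph{Weight.} The smallest partition of rank at least 3 is $333$. The minor
of $M$ of least weight is
\begin{equation}
\ka_{22}\ka_{321}-\ka_{32}\ka_{221},
\label{minor}
\end{equation}
which has weight 10. By Theorem~\ref{ideal}, $I$ is zero in weights below 9
and is spanned by $\ka_{333}$ in weight 9. If $\Psi_r$ is the rank $r$ part of
$\Psi$, then
\begin{equation}
K_3=\Psi_3-\Psi_1\Psi_2+\tfrac13\Psi_1^3 ,
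\label{third}
\end{equation}
so $\tau^3\ka_{333}$ is the left hand side of (\ref{nine}). By the
Jacobi--Trudi formula, $s_\lb$ involves only those $t_k$ for which $k$ is at
most the largest hook length of $\lb$. This is at most 5 for
$\lb\subset333$.

\emph{Order.} The generators of $\AR$ of weight at most 6 are hooks, the
entries
$$
\ka_{22},\ \ka_{32},\ \ka_{42},\ \ka_{33},\
\ka_{221},\ \ka_{2211},\ \ka_{222}
$$
of the first column and first row of $M$, and $\ka_{321}$. As long as
$\ka_{22}\ne0$, all but the last take arbitrary values at $t=0$. These values
are therefore dense in the irreducible hypersurface defined by (\ref{minor}).
Hence the elements of $I$ of order at most 6 are multiples of (\ref{minor}),
and the nonzero ones have order exactly 6.

For $m=n-1$, the coefficients of $y_3$, $y_4$, $y_5$ and $y_1y_4$ in
(\ref{hir}) express $1$, $D_1$, $D_1^2+D_2$ and $D_2$, applied to
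$\tau_+\cdot\tau_-$, in terms of $\tau$. They give
$W_k=D_1^k\,\tau_+\cdot\tau_-$ for $k=0,1,2$. Both sides of (\ref{ten}) then
equal
$$
\tau_-^2\bigl(\tau_+\pl_1^2\tau_+-(\pl_1\tau_+)^2\bigr)
+\tau_+^2\bigl(\tau_-\pl_1^2\tau_--(\pl_1\tau_-)^2\bigr).
$$
The equation is not trivial, since $\pl_1\pl_5\tau$ occurs in $W_2$ only. It
has weight 10 and order 6, so it is a constant multiple of $\tau^4$ times
(\ref{minor}).
\end{proof}

\noindent\emph{Remark.} The argument for the order applies equally to $T$. A
form of order at most 6 which vanishes on $T$ is a multiple of the lowest form
of (\ref{minor}). If it is nonzero, it therefore contains $\pl_1\pl_5F$.

\section{A trilinear Fay identity generates all closed equations}

\begin{theorem}\label{gen}
The left hand side of (\ref{fay}) equals
\begin{equation}
\sum\ka_{(a_1,a_2,a_3|b_1,b_2,b_3)}\det(x_i^{a_j})\det((-y_i)^{b_j}),
\label{expand}
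\end{equation}
summed over the partitions of rank $3$. These $\ka_\lb$ and their derivatives
generate the ideal $I$.
\end{theorem}

\begin{corollary}
A formal power series $\tau$ with $\tau(0)\ne0$ satisfies (\ref{fay})
identically in $t,x,y$ if and only if $\tau=\TT_0$ for some solution of
(\ref{bil}). Unless $\tau$ is a KP $\tau$-function, this solution is unique up
to $\TT_{2n}\mapsto c^n\TT_{2n}$.
\end{corollary}

We first record how $\Psi$ changes under a shift of the times. Put
$\delta=\sum_a x^a\,\pl/\pl\xi_a$ and
$\bar\delta=\sum_b(-y)^b\,\pl/\pl\eta_b$.

\begin{lemma}\label{shift}
For any series with $\tau(0)\ne0$,
$$
(\tau\Psi)(t+[x]-[y])=
\Theta\bigl(1+(x-y)\bar\delta\delta\bigr)(\tau\Psi)(t).
$$
Here $\Theta$ is an invertible linear substitution of the $\xi_a$ among
themselves and of the $\eta_b$ among themselves, with coefficients in
$\BC[[x,y]]$.
\end{lemma}

\begin{proof}
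The shift acts by
$$
\gamma=(1-y\Lambda)(1-x\Lambda)^{-1}=1+(x-y)\sum_{k\ge1}x^{k-1}\Lambda^k .
$$
Let $\gamma_0$ be its block diagonal part with respect to $i\ge0$ and $i<0$.
Since $\gamma$ maps $\sum y^bv_{-b-1}$ to $\sum x^bv_{-b-1}$, we have
$\gamma=\gamma_0(1+N)$, where
$$
Nv_a=(x-y)x^a\sum_{b\ge0}y^bv_{-b-1}\quad(a\ge0),\qquad Nv_i=0\quad(i<0).
$$
As $N$ has rank one, $1+N$ acts on the wedge space by
$$
1+(x-y)\sum x^ay^b\psi_{-b-1}\psi_a^*=1+(x-y)\bar\delta\delta .
$$
The unipotent block diagonal operator $\gamma_0$ fixes the vacuum and acts by
a substitution $\Theta$ as stated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
Take new anticommuting variables $\alpha_i,\beta_j$, for $1\le i,j\le3$. Let
$\iota$ be the substitution $\xi_a\mapsto\sum x_i^a\alpha_i$,
$\eta_b\mapsto\sum(-y_j)^b\beta_j$. We claim that
\begin{equation}
\sum G_r(x_{i_1},\dots,x_{i_r};y_{j_1},\dots,y_{j_r})\,
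\alpha_{i_1}\beta_{j_1}\cdots\alpha_{i_r}\beta_{j_r}
=e^{\sum\frac{\alpha_i\beta_j}{x_i-y_j}}\,\iota(\Psi),
\label{genf}
\end{equation}
where the sum is over $r\ge0$ and increasing indices, and $G_0=1$. After
multiplication by $\tau$ and by the denominators, each coefficient on either
side is a constant coefficient differential operator applied to $\tau$. So it
suffices to take $\tau=e^{\sum p_kt_k}$. Then $G_r=\det(G_1(x_i;y_j))$, and
the left hand side is $\exp\sum G_1(x_i;y_j)\alpha_i\beta_j$. Giambelli's
formula gives $\Psi=e^{K_1}$. The generating function of the hooks,
$$
G_1(x;y)=\frac1{x-y}+\sum_{a,b}\ka_{(a|b)}x^a(-y)^b,
$$
now proves (\ref{genf}). Take logarithms, expand as in (\ref{third}), and
compare the coefficients of $\alpha_1\beta_1\alpha_2\beta_2\alpha_3\beta_3$.
This gives (\ref{expand}).

Let $J\subset I$ be the ideal generated by the $\ka_\lb$ of rank 3 and their
derivatives. Both ideals are graded by weight, so it suffices to prove
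$I=J+\mm I$. By Theorem~\ref{ideal}, an element of $I$ is congruent modulo
$\mm I$ to a linear combination of the $g_\lb$ and the minors. If it lies in
$\mm^2$, no $g_\lb$ occurs. If it lies in $\mm^3$, the combination of minors
vanishes too, as one sees by setting all $g_\lb=0$ and taking the quadratic
part. Thus
\begin{equation}
I\cap\mm^2=\operatorname{span}(\text{minors})+\mm I,\qquad
I\cap\mm^3\subset\mm I .
\label{filt}
\end{equation}

\emph{The minors lie in $J+\mm I$.} Lemma~\ref{shift} gives, up to a term of
rank zero,
$$
K(t+[x]-[y])=\Theta\bigl(K+\log(1+(x-y)U)\bigr),\qquad
U=\bar\delta\delta K+(\bar\delta K)(\delta K).
$$
The Taylor coefficients of $K_3(t+[x]-[y])$ lie in $J$. Hence so do the
coefficients of the rank 3 part of $\log(1+(x-y)U)$.

Now work modulo $J+\mm^3$, and let $U_r$ be the rank $r$ part of $U$. Its
coefficients lie in $\mm$, and those of $U_2$ lie in $J+\mm^2$. So
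$U_1U_2\equiv0$, and we are left with
$$
(x-y)\bigl(1-(x-y)U_0\bigr)U_3\equiv0 .
$$
The factor $x-y$ is not a zero divisor and the second factor is a unit, so
$U_3\equiv0$. This means that
\begin{equation}
\frac{\pl}{\pl\eta_b}\frac{\pl K_4}{\pl\xi_a}
+\frac{\pl K_2}{\pl\eta_b}\,\frac{\pl K_2}{\pl\xi_a}\equiv0
\qquad\text{for all }a,b\ge0.
\label{four}
\end{equation}

Take $a=b=0$ and look at the coefficient of $\omega_{333}$. This monomial
contains $\xi_0$ and $\eta_0$. So $K_4$ does not contribute, and neither do
the terms of $K_2$ which lack $\xi_0$ or $\eta_0$. Writing the other terms of
$K_2$ as $k\,\xi_0\eta_0$, we obtain $-k^2\xi_0\eta_0$, and the coefficient is
$-2$ times the minor (\ref{minor}).

The span of all the coefficients in (\ref{four}), regarded as polynomials in
$K_2$ and $K_4$, is stable under $GL_N\times GL_N$ acting on the first $N$ of
the $\xi_a$ and of the $\eta_b$. For $N\ge3$ the minors with indices less than
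$N$ span an irreducible module, because $\bigwedge^2(\bigwedge^2\BC^N)$ is
irreducible. So every minor lies in $J+\mm^3$, and by (\ref{filt}) in
$J+\mm I$.

\emph{The $g_\lb$ lie in $J+\mm I$.} Expanding Giambelli's determinant along
three rows gives $s_\lb=\sum f_\mu s_\mu$, with polynomials $f_\mu$ and
partitions $\mu$ of rank 3. Then $\sum f_\mu(\tilde\pl)\ka_\mu\in J$ has the
same linear part as $g_\lb$. The difference lies in $I\cap\mm^2$, which is
contained in $J+\mm I$ by (\ref{filt}) and the previous step.
\end{proof}

\begin{proof}[Proof of the corollary]
The equivalence follows from Theorems \ref{ideal} and~\ref{gen}. If
$K_2(0)=0$, then $\Psi(0)=e^A$ and $\tau$ is a KP $\tau$-function. Otherwise
$\tau$ determines $A$, and it determines $B,C$ up to
$(B,C)\mapsto(cB,c^{-1}C)$. This change multiplies $\TT_{2n}$ by $c^n$.
\end{proof}

\section{Three times require order 15}

\begin{theorem}\label{three}
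There is no closed equation in $t_1,t_2$ alone. The least order of a closed
equation in $t_1,t_2,t_3$ is $15$.
\end{theorem}

Give $t_k$ weight $k$, and let $\mathcal J_d$ be the algebra of polynomials
in $t_1,t_2,t_3$ truncated above weight $d$. We use the operators
$$
u=\pl_1,\quad v=\pl_2,\quad w=\tfrac13(\pl_1^3+2\pl_3),\qquad
L^\pm=w\mp uv,\quad Q=L^+L^-=w^2-u^2v^2 .
$$
Thus $L^+=2s_{111}(\tilde\pl)$ and $L^-=2s_3(\tilde\pl)$. Let
$N^\pm\subset\mathcal J_{10}$ be the space of polynomials of weight at most 10
which are killed by $L^\pm$.

\begin{lemma}\label{dense}
The products $\varphi^+\varphi^-$, with $\varphi^\pm\in N^\pm$, are Zariski
dense in $\mathcal J_{10}$.
\end{lemma}

\begin{proof}
We use the following fact twice. Let $\phi_0,\phi_1$ be linear maps between
two finite-dimensional spaces. If the map
$\ker\phi_0\to\operatorname{coker}\phi_0$ induced by $\phi_1$ is surjective,
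or injective, then so is $\phi_0+\ep\phi_1$ for small $\ep\ne0$.

It suffices to find one point at which the differential of the product map is
surjective. At $\varphi^\pm=1+\ep h^\pm$, with $h^\pm\in N^\pm$, the
differential is
$$
(\chi^+,\chi^-)\longmapsto\chi^++\chi^-+\ep(h^-\chi^++h^+\chi^-).
$$
For $\ep=0$ the kernel consists of the pairs $(\chi,-\chi)$ with
$\chi\in N^+\cap N^-$. Pair operators with polynomials by
$(S,f)\mapsto(Sf)(0)$. The annihilator of $N^\pm$ consists of the multiples of
$L^\pm$ of weight at most 10. Since $L^+$ and $L^-$ are coprime, the
annihilator of $N^++N^-$ consists of the operators $RQ$, with $R$ of weight at
most 4. Such $R$ are spanned by
$$
1,\ u,\ u^2,\ u^3,\ u^4,\ v,\ v^2,\ uv,\ u^2v,\ w,\ uw .
$$
So we need $h=h^--h^+\in N^++N^-$ such that
\begin{equation}
\bigl(RQ(h\chi)\bigr)(0)=0\ \text{ for all }\chi\in N^+\cap N^-
\quad\Longrightarrow\quad R=0 .
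\label{need}
\end{equation}
Choosing $h$ is the same as choosing the linear functional $\ell(S)=(Sh)(0)$
on $\BC[u,v,w]/(Q)$, subject to $\ell=0$ above weight 10. This quotient has
the basis $u^iv^j$, $u^iv^jw$.

The truncations of $e^{at_1-a^3t_3/2}$ and $e^{bt_2}$ lie in $N^+\cap N^-$.
Conjugation by these exponentials sends $(u,v,w)$ to $(u+a,v,w+au(u+a))$ and
to $(u,v+b,w)$ respectively. It sends $Q$ to $Q+aq_a$ and to $Q-bu^2(2v+b)$,
where
$$
q_a=2u(u+a)w-2uv^2+a(u^4-v^2)+2a^2u^3+a^3u^2 .
$$
Hence (\ref{need}) holds if the map which sends $R$ to the pair of polynomials
\begin{align*}
\alpha(a)&=\ell\bigl(R(u+a,v,w+au(u+a))\,q_a\bigr),\\
\beta(b)&=\ell\bigl(R(u,v+b,w)\,u^2(2v+b)\bigr)
\end{align*}
is injective.

We take $\ell=\ell_0+\ep'\ell_1$, where $\ell_0$ is the coefficient of $u^2$.
For $\ell_0$ we get
$$
\alpha(a)=a^3R(a,0,0),\qquad\beta(b)=bR(0,b,0).
$$
The kernel of this map is spanned by $uv,u^2v,w,uw$. The coefficients of
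$a^0,a^1,a^2$ and $b^0$ vanish on its image. For $R$ in the kernel, these four
coefficients are the values of $\ell$ on the following elements. We have
reduced by $w^2=u^2v^2$ and omitted the basis monomials which contain $w$.
$$
\begin{array}{c|cccc}
R&a^0&a^1&a^2&b^0\\\hline
uv&-2u^2v^3&u^5v-3uv^3&3u^4v-v^3&2u^3v^2\\
u^2v&-2u^3v^3&u^6v-5u^2v^3&4u^5v-4uv^3&2u^4v^2\\
w&2u^4v^2&0&u^6-3u^2v^2&0\\
uw&2u^5v^2&2u^4v^2&u^7-3u^3v^2&0
\end{array}
$$
Let $\ell_1$ equal 1 on $u^6$, $u^3v^2$, $u^6v$, $u^5v^2$ and 0 on all other
basis monomials. It turns the table into the invertible matrix
$$
\begin{pmatrix}0&0&0&2\\0&1&0&0\\0&0&1&0\\2&0&-3&0\end{pmatrix}.
$$
So $R\mapsto(\alpha,\beta)$ is injective for small $\ep'\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
For $p_k=\sum x_i^k-\sum y_j^k$, Cauchy's identity reads
\begin{equation}
e^{\sum p_kt_k}=\sum_\lb s_\lb(t)\,
s_\lb\Bigl(\sum[x_i]-\sum[y_j]\Bigr).
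\label{cauchy}
\end{equation}
Take one $x$ and one $y$, or two $x$'s, or two $y$'s. The partitions which
survive are respectively the hooks, those with at most two rows, and those
with at most two columns, with $\emptyset$ included in each class. In each
case their coefficients are linearly independent. So an operator $S(\pl)$
annihilates at $t=0$ all Schur functions of one class exactly when $S(p)$
vanishes on the corresponding surface.

For hooks, the surface projects densely to the $(p_1,p_2)$-plane. Thus the
elements of $T$ have arbitrary derivatives in $t_1,t_2$, and
Corollary~\ref{cone} gives the first statement.

\emph{Lower bound.} In $(p_1,p_2,p_3)$-space the three surfaces are dense in
the zero sets of the irreducible symbols of $s_{22}(\tilde\pl)$, $L^+$ and
$L^-$. Consequently, when restricted to $t_4=t_5=\dots=0$, the three classes
of Schur functions span the polynomial kernels of these three operators.

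For $\lb=(a_1,a_2|b_1,b_2)$, the skew diagram $\lb/22$ falls into two pieces,
so that
$$
s_{22}(\tilde\pl)s_\lb=s_{(a_1-1,a_2)}\,s_{(b_1-1,b_2)'} .
$$
The operator $s_{22}(\tilde\pl)$ maps the elements of $\mathcal J_{14}$
without constant term onto $\mathcal J_{10}$. By the above, the jets of
elements of $T$ form the full preimage of the set of products
$\varphi^+\varphi^-$. By Lemma~\ref{dense} they are dense. So no nonzero form
of order at most 14 in three times vanishes on $T$, and
Corollary~\ref{cone} gives the lower bound.

\emph{Upper bound.} For $m=n$, the coefficient of $y_2^2$ in (\ref{hir}) gives
$(D_1^3+2D_3-3D_1D_2)\,\TT_{2n+2}\cdot\TT_{2n}=0$. Together with
(\ref{first}), this is the Hirota--Ohta system \cite{HO} for $F$ and
$\varphi^\pm=\tau_\pm/\tau$:
\begin{align}
(\pl_1^4+3\pl_2^2-4\pl_1\pl_3)F+6(\pl_1^2F)^2&=12\varphi^+\varphi^-,
\label{ho1}\\
L^\pm\varphi^\pm+2(\pl_1^2F)\,\pl_1\varphi^\pm
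\mp2(\pl_1\pl_2F)\,\varphi^\pm&=0 .
\label{ho2}
\end{align}
Let $Z$ be the set of triples consisting of $F\in\mathcal J_{15}$, with
$F(0)=0$, and $\varphi^\pm\in\mathcal J_{11}$, which satisfy (\ref{ho1})
through weight 11 and (\ref{ho2}) through weight 8. Let $D$ be the dimension
of the space in which $F$ lies.

Solve for the homogeneous parts in order of increasing weight, taking $F$
before $\varphi^\pm$ in each weight. Each step is an inhomogeneous linear
equation with a fixed surjective operator. Since $\dim\mathcal J_{11}=83$ and
$\dim\mathcal J_8=41$, it follows that $Z$ is an affine space of dimension
$$
(D-83)+2(83-41)=D+1 .
$$

Let $X$ be the part of weight 11 of $e^{t_1-t_3/2}$, so that $L^\pm X=0$. The
transformations
$$
\varphi^\pm\longmapsto c^{\pm1}(1\pm c'X)\,\varphi^\pm
$$
preserve $Z$ and do not change $F$. Their orbits have dimension 2 where
$\varphi^+(0)\ne0$. So the projection of $Z$ to the space of jets $F$ has
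dimension at most $D-1$. A nonzero polynomial which vanishes on this
projection is an element of $I$, in three times and of order at most 15.
\end{proof}

\section{Four times require weight 15}

\begin{theorem}\label{fourtimes}
A closed equation in $t_1,\dots,t_4$ has degree at least $4$, weight at least
$15$ and order at least $7$. If it involves only $t_1,t_2,t_3$, its weight is
at least $23$. Weight $15$ and order $7$ are attained in four times by
$\ka_{22}^3$ times the equation
\begin{equation}
\pl_2h=\pl_1\Bigl(\pl_1h+h^2-2\,\frac{\ka_{33}}{\ka_{22}}\Bigr),
\qquad h=\frac{\ka_{32}}{\ka_{22}} .
\label{burgers}
\end{equation}
\end{theorem}

\begin{lemma}\label{noquad}
No nonzero quadratic form in the derivatives with respect to $t_1,\dots,t_4$
vanishes on $T$.
\end{lemma}

\begin{proof}
Let $q$ be the symmetric bilinear form of such a quadric, and let
$$
P(p,p')=q\bigl(e^{\sum p_kt_k},e^{\sum p'_kt_k}\bigr)
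$$
be its symbol, a polynomial on $\BC^4\times\BC^4$. Substitute
$$
p_k=x_1^k+x_2^k-y_1^k-y_2^k,\qquad p'_k=x_3^k+x_4^k-y_3^k-y_4^k .
$$
This substitution has dense image. Put
$\rho=\prod_{i,j\le2}(x_i-y_j)$ and $\rho'=\prod_{i,j\ge3}(x_i-y_j)$. In
(\ref{cauchy}) only ranks at most 2 now occur. By the factorization theorem
of Berele and Regev \cite{BR}, the coefficient for
$\lb=(a_1,a_2|b_1,b_2)$ is
$$
\rho\cdot s_{(a_1-1,a_2)}([x_1]+[x_2])\,s_{(b_1-1,b_2)}([-y_1]+[-y_2]).
$$
Since $T$ is stable under adding hooks, the hooks are $q$-orthogonal to all
$s_\lb$ of rank at most 2. On the part of rank 2, polarizing
$q(B\otimes C,B\otimes C)=0$ gives
$q(B\otimes C,B'\otimes C')=-q(B'\otimes C,B\otimes C')$. Therefore
$$
E:=\frac{P(p,p')}{\rho\rho'}
$$
is a polynomial. It is symmetric in each of the four pairs of variables, and
it changes sign when the two pairs of $x$'s, or the two pairs of $y$'s, are
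exchanged.

The vector product $(1,x_1+x_2,x_1x_2)\times(1,x_3+x_4,x_3x_4)$ has the same
symmetry in the $x$'s. Let $\Omega(x)$ be the $3\times3$ matrix whose rows are
its values for the pairings $12|34$, $13|24$, $14|23$. Its determinant is
alternating of degree 6, and evaluation at $x=(0,1,-1,2)$ gives
$$
\det\Omega(x)=-2\prod_{i<j}(x_i-x_j).
$$
Let $\mathcal E$ be the $3\times3$ matrix of values of $E$ for these pairings
of the $x$'s and of the $y$'s, and put
$$
Y=\Omega(x)^{-1}\,\mathcal E\,\bigl(\Omega(y)^{-1}\bigr)^\top .
$$
A permutation of the $x$'s acts on the rows of $\Omega(x)$ and of $\mathcal E$
by the same signed permutation. So $Y$ is symmetric in the $x$'s, and likewise
in the $y$'s. Then $Y\det\Omega(x)\det\Omega(y)$ is a polynomial which is
alternating in each set of variables, so $Y$ itself is a polynomial. It is
thus a polynomial in the coefficients of
$$
U(z)=\prod_1^4(1-x_iz),\qquad V(z)=\prod_1^4(1-y_iz).
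$$

We show that $Y$ vanishes at a generic point $(U_0,V_0)$. Let $\sigma\in\BC^4$
be the value of $p+p'$ there. The condition $p+p'=\sigma$ is equivalent to
\begin{equation}
V\equiv U\exp\sum_{k\le4}\sigma_kz^k/k\pmod{z^5}.
\label{cong}
\end{equation}
As $\sigma$ is generic, there are six distinct numbers $\bar x_i,\bar y_i$,
$2\le i\le4$, such that $\sum(\bar x_i^k-\bar y_i^k)$ equals $\sigma_k$ for
$k\le3$ but not for $k=4$. Then (\ref{cong}) holds along the whole line
$$
U=U_0-sz\prod_2^4(1-\bar x_iz),\qquad V=V_0-sz\prod_2^4(1-\bar y_iz).
$$

As $s\to\infty$, we have $x_1\sim s$ and $y_1\sim s$, while
$x_i\to\bar x_i$ and $y_i\to\bar y_i$ for $i\ge2$. Moreover $x_1^4-y_1^4$ has
a nonzero limit, so $x_1-y_1$ is of exact order $s^{-3}$. In each entry of
$\mathcal E$, both $p'$ and $p=\sigma-p'$ stay bounded, $\rho'$ has a nonzero
limit, and $\rho$ is of exact order $s^{-1}$. Hence $\mathcal E=O(s)$.

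The entries of $\Omega(x)$ and $\Omega(y)$ are $O(s)$, and their determinants
are of exact order $s^3$. So their inverses are $O(s^{-1})$, and
$Y=O(s^{-1})$. Being a polynomial in $s$, $Y$ vanishes on the line. Thus
$Y=0$, and so $P=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fourtimes}]
The order is at least 7 by Theorem~\ref{small}, because (\ref{minor})
contains $\pl_1\pl_5F$.

Lemma~\ref{noquad} also excludes linear forms, since one can square them. By
Corollary~\ref{cone}, an element of $I$ in four times therefore lies in
$\mm^3$. For a closed equation of degree 3, with symmetric symbol
$P(p,p',p'')$, this says that no monomial contains an undifferentiated $\tau$.
In other words, $P(p,p',0)=0$. Replacing $\tau$ by $e^{\sum c_kt_k}\tau$ gives
another closed equation, so $P(p+c,p'+c,c)=0$ for all $c$. Hence $P=0$.

For the weight, take the lowest form of a homogeneous element of $I$ in four
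times. Choose a homogeneous basis of the linear forms in these derivatives
which contains a basis of the forms vanishing on all hooks. The latter have
weight at least 4. By adding hooks to $f\in T$, we can give the remaining
basis forms arbitrary values. Expanding the lowest form in these remaining
forms, we find a nonzero coefficient $P_1$ which vanishes on $T$ and contains
only variables of weight at least 4. It has degree at least 3 by
Lemma~\ref{noquad}. It contains a variable of weight at least 7, by the remark
after Theorem~\ref{small}. So the weight is at least $7+4+4=15$. In three
times, the proof of Theorem~\ref{three} lets us replace 7 by 15, which
gives~23.

It remains to prove (\ref{burgers}). In $\Phi=\tau(0)e^{A+B+C}$, the
coefficient of $\xi_{a_1}\xi_{a_2}$ is
$s_{(a_1-1,a_2)}(\tilde\pl)\tau_+(0)$, and that of $\eta_1\eta_0$ is
$-\tau_-(0)$. So $K_2(0)=BC$ gives, at $t=0$ and by translation for all $t$,
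$$
\tau^2\ka_{22}=\tau_-\tau_+,\quad
\tau^2\ka_{32}=\tau_-\pl_1\tau_+,\quad
\tau^2\ka_{33}=\tfrac12\tau_-(\pl_1^2-\pl_2)\tau_+ .
$$
Where $\ka_{22}\ne0$, both sides of (\ref{burgers}) are thus equal to
$\pl_1\pl_2\log\tau_+$. As $I$ is prime and $\ka_{22}\notin I$, clearing the
denominator $\ka_{22}^3$ gives an element of $I$. It has weight 15 and order
at most 7. It involves four times, because all the partitions which occur lie
inside $33$. It is not zero: for $\tau=1+\ep(s_{22}+s_{421})$ and $t=0$, the
two sides of (\ref{burgers}) tend to 0 and 2 as $\ep\to0$.
\end{proof}

\section{Examples}

\subsection{Symmetric matrix integrals}

Let $E$ be a compact interval and $V$ a continuous function on it. By
\cite[\S6.1]{ASvM}, the integral
$$
\tau(t)=\int e^{\Tr(V(X)+\sum t_iX^i)}\,dX
$$
over real symmetric $2n\times2n$ matrices with spectrum in $E$ is a Pfaff
$\tau$-function. So it satisfies (\ref{nine}), (\ref{ten}) and (\ref{fay}),
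whatever $n$, $V$ and $E$ are. Here $G_r$ is the Cauchy determinant times the
average of $\prod_1^r\det(1-y_iX)/\det(1-x_iX)$. Thus (\ref{fay}) expresses
the average of three such ratios through the averages of one and of two, at
the same matrix size. Compare the Pfaffian formulas of Borodin and Strahov
\cite{BS}.

This integral also satisfies the linear equation
$s_{(1^{2n+1})}(\tilde\pl)\tau=0$, which depends on $n$. Our lower bounds say
nothing about such special equations. They do apply to any equation which
holds for all members of all semi-infinite solutions. Indeed, truncate $A,B,C$
so that only $\eta_0,\dots,\eta_{2n-1}$ occur. For generic $C$, the member
$\TT_{-2n}$ is then a nonzero constant and all earlier members vanish. So the
jets of members of semi-infinite solutions are dense among the jets of Pfaff
$\tau$-functions.

\subsection{Polynomials}

By Lemma~\ref{normal}, $1+s_{22}$ is a Pfaff $\tau$-function, although it does
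not solve the KP equation. The polynomial $1+s_{333}$ is not a Pfaff
$\tau$-function, as it violates (\ref{nine}). For $\tau=1+s_{22}+s_{321}$ we
have $K_3(0)=0$, so (\ref{fay}) holds at $t=0$ for all $x,y$. But the minor
(\ref{minor}) equals 1 at $t=0$. Hence the derivatives in Theorem~\ref{gen}
cannot be omitted.

\end{document}
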